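\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\If}{\widetilde{I}_f}
\newcommand{\eKL}{\eta_{\mathrm{KL}}}
\newcommand{\echi}{\eta_{\chi^2}}

\title{On the Contraction of Subadditive\\ Mutual f-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abin and Gohari recently found new mutual $f$-informations that are subadditive under conditionally independent observations. We ask whether a subadditive $f$-information can contract faster than Shannon's across a finite channel with a fixed input distribution. For their generators it cannot. We prove that whenever $x^2f''(x)$ is concave, the contraction coefficient of the $f$-divergence is at least that of the Kullback--Leibler divergence, for every channel and every input. The proof is a maximum principle. Subadditivity alone, however, does allow a gain. We construct subadditive generators with a strictly smaller coefficient on the $q$-state Potts channel, when $q$ is sufficiently large and the second eigenvalue lies in $[q^{-\delta},1)$ for a fixed $\delta<1/2$. They prove non-reconstruction on trees beyond the Kullback--Leibler criterion. Finally, for subadditive generators with $f''(1)>0$, the gain never exceeds an absolute constant factor.
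\end{abstract}

\section{Introduction}

A convex function $f$ with $f(1)=0$ generates the divergence $D_f(\nu\|\pi)=\sum_x\pi(x)f(\nu(x)/\pi(x))$ and the mutual $f$-information
\[
\If(X;Y)\triangleq D_f(p_{XY}\|p_Xp_Y).
\]
The generator $f$ is \emph{subadditive} if
\begin{equation}
\If(X;YZ)\le \If(X;Y)+\If(X;Z)\label{eq:sub}
\end{equation}
for all Markov chains $Y\to X\to Z$. Polyanskiy and Wu \cite[Section~7.8]{PW} asked for examples other than $x\log x$ and $(x-1)\log x$. Abin and Gohari \cite{AG} supplied many, through a differential condition on
\[
g(x)\triangleq x^2f''(x)
\]
that includes the requirement $g''<0$.

In converse proofs, subadditivity is often paired with a strong data processing inequality. The contraction coefficient of a channel $W$ at a full-support input $\pi$ is
\[
\eta_f(\pi,W)\triangleq\sup_{\nu:\,0<D_f(\nu\|\pi)<\infty}
\frac{D_f(\nu W\|\pi W)}{D_f(\nu\|\pi)}.
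\]
We write $\eKL$ for $f(x)=x\log x$ and $\echi$ for $f(x)=(x-1)^2$. Suppose a reversible chain $(\pi,W)$ is broadcast on the $d$-ary tree. For subadditive $f$, each further level multiplies the $f$-information about the root by at most $d\,\eta_f$. The resulting non-reconstruction criterion $d\,\eta_f<1$ is due to Formentin and K\"ulske \cite{FK} for $(x-1)\log x$, and to Gu and Polyanskiy \cite{GP} for $x\log x$.

With the infinite family of \cite{AG} available, one can try to optimize over $f$. \emph{Can a subadditive generator have $\eta_f<\eKL$?} We show that no generator of \cite{AG} can, that other subadditive generators can, and that the possible gain is bounded.

\subsection*{Generators with concave $g$}

Our first result is that
\[
g\text{ concave}\quad\Longrightarrow\quad \eta_f(\pi,W)\ge\eKL(\pi,W)
\]
for every $\pi$ and $W$. Besides the generators of \cite{AG}, this covers the Hellinger, Jensen--Shannon, reverse and symmetrized Kullback--Leibler (KL) divergences.

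The proof examines an input that attains $\eKL$. At such an input, the desired inequalities for all concave $g$ amount to the sign of a single kernel. Testing the KL contraction inequality on truncated powers of the optimal density shows that this kernel has no positive maximum.

\subsection*{General subadditive generators}

Our second result is a sufficient condition for \eqref{eq:sub} that does not require concavity of $g$. We apply it to the $q$-state Potts channel with second eigenvalue $\lambda=q^{-\delta}$, and obtain subadditive generators $f=f_q$ with
\[
\frac{\eta_f}{\lambda}\le(4-o(1))^{-\delta},
\qquad
\frac{\eKL}{\lambda}\ge1-(1+o(1))\delta
\]
as $q\to\infty$. Note that $4^{-\delta}<1-\delta$ for $0<\delta<1/2$. For fixed $d\ge2$, this proves non-reconstruction up to
\[
d\lambda=1+(\log4-o(1))\frac{\log d}{\log q}.
\]
The KL criterion gives at best the constant $1$ in place of $\log4$.

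Our third result is that $\eKL\le C\eta_f$ for every subadditive $f$ with $f''(1)>0$, where $C$ is an absolute constant.

\subsection*{Related work and organization}

The study of $\eKL$ goes back to Ahlswede and G\'acs \cite{AhG}. If the reference input is also optimized, all non-affine operator convex generators have the same coefficient \cite{CRS}. For a fixed input the coefficients differ. The standard comparison is
\begin{equation}
\eta_f\ge\echi\qquad\text{if }f''(1)>0,\label{eq:chi}
\end{equation}
which follows by letting $\nu\to\pi$. Reverse comparisons with $\echi$ involve constants that depend on $\pi$; see \cite{Rag,MZ}. Concavity of $g$ has been used for other purposes, namely subadditivity of $D_f$ on product distributions \cite{AZ} and the evaluation of a maximal $f$-information \cite{WG}.

We start from the geometric description of $\eKL$ in \cite{AGKN}. The alternative that a best constant either equals its linearization or has an optimizer is due to Rothaus \cite{Rot} for log-Sobolev inequalities; see \cite{CCGP} for entropy contraction.

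For the Potts model on a tree of fixed degree, the threshold value of $d\lambda$ tends to $1$ as $q\to\infty$ \cite{Mos,MP}. Our bound concerns the correction to this limit. The strongest earlier bound that we know of in this regime is the KL criterion of \cite{GP}, where $\eKL$ is determined for Potts channels.

Section~II treats concave $g$, and Section~III treats general subadditive generators. The proofs are in the appendices.

\subsection*{Notation}

Alphabets are finite, inputs have at least two letters, and logarithms are natural. Generators are convex, non-affine and finite on $(0,\infty)$, with $f(1)=0$ and $f(0)=f(0^+)$. Adding a multiple of $x-1$ to $f$ does not change $D_f$. The KL divergence $D$ is generated by
\[
h(x)\triangleq x\log x-x+1.
\]
Outputs of probability zero under $\pi W$ are discarded. When $\pi$ and $W$ are given, $\E$ refers to $(X,Y)\sim\pi(x)W(y|x)$. For an input $\nu$ we put
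\[
a=\frac{\nu(X)}{\pi(X)},\qquad b=\frac{\nu W(Y)}{\pi W(Y)}=\E[a\mid Y].
\]

\section{Generators with Concave $g$}

\begin{theorem}\label{thm:concave}
Let $f$ be twice continuously differentiable on $(0,\infty)$, and let $g(x)=x^2f''(x)$ be concave. Then
\[
\eta_f(\pi,W)\ge\eKL(\pi,W)
\]
for every channel $W$ and every full-support input $\pi$. The inequality is strict if $g$ is strictly concave, $W$ has positive entries, and $\eKL>\echi$.
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:concave}.
\end{proof}

\begin{example}
Theorem~\ref{thm:concave} applies to the following generators.
\begin{enumerate}
\item Those of \cite[Theorem~1]{AG}, for which $g$ is strictly concave.
\item $(x-1)\log x$ and $-\log x$, with $g(x)=1+x$ and $g(x)=1$. In particular, the criterion of \cite{GP} contains that of \cite{FK}.
\item $1-x^\alpha$ for $0<\alpha<1$, with $g(x)=\alpha(1-\alpha)x^\alpha$.
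\item $x\log x-(x+1)\log\frac{x+1}{2}$, with $g(x)=x/(1+x)$.
\item Positive combinations of the above and $x\log x$.
\end{enumerate}
\end{example}

The obstruction can also be stated without reference to $g$.

\begin{definition}
A generator $f$ is \emph{strongly subadditive} if
\[
\If(X;YZV)+\If(X;V)\le\If(X;YV)+\If(X;ZV)
\]
whenever $Y,Z,V$ are mutually independent given $X$.
\end{definition}

\begin{corollary}\label{cor:strong}
Let $f$ be finite at $0$, twice continuously differentiable on $(0,\infty)$, and strongly subadditive. Then $g$ is concave, and hence $\eta_f\ge\eKL$ for all $\pi$ and $W$.
\end{corollary}
\begin{proof}
Appendix~\ref{app:strong} derives the concavity of $g$.
\end{proof}

\begin{remark}
The method of \cite{AG} is to show that the information gained from $Y$ is a concave function of the current posterior. Jensen's inequality conditioned on $V$ then gives strong subadditivity. So no regular generator obtained by that method can improve on $\eKL$.
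\end{remark}

\section{General Subadditive Generators}

The next condition concerns $f'$ on a logarithmic scale.

\begin{theorem}\label{thm:suff}
Let $z_0>0$, and let $w:\mathbb{R}\to\mathbb{R}$ be non-decreasing and $1$-Lipschitz. Suppose that $w(z)=z$ for $z\le z_0$ and
\begin{equation}
w(\alpha+\beta)\le w(\alpha)+w(\beta)-2\quad\forall\,\alpha,\beta\ge z_0.\label{eq:w}
\end{equation}
Then $f(x)=\int_1^xw(\log t)\,dt$ is subadditive.
\end{theorem}
\begin{proof}
Appendix~\ref{app:suff} reduces this to a pointwise inequality.
\end{proof}

\subsection{Improving on the KL Coefficient}

For a distribution $\pi$ and $\lambda\in(0,1)$, define
\[
W_\lambda(y|x)\triangleq\lambda\mathbf{1}\{y=x\}+(1-\lambda)\pi(y).
\]
This is the ferromagnetic Potts channel when $\pi$ is uniform. Every positively correlated irreducible two-state chain also has this form.

\begin{theorem}\label{thm:gain}
Let $q$ be a real number with $L\triangleq\log q\ge18$, and set
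\[
\kappa\triangleq\frac2L\log\Bigl(2-\frac{12}{L}\Bigr).
\]
There is a subadditive generator $f_q$ such that, for every $\pi$ with $\min_x\pi(x)=1/q$ and every $\lambda\in(0,1)$,
\begin{equation}
\eta_{f_q}(\pi,W_\lambda)\le\lambda^{1+\kappa},\label{eq:upper}
\end{equation}
whereas
\begin{equation}
\eKL(\pi,W_\lambda)\ge\lambda\Bigl(1-\frac{\log(1/\lambda)}{L-\log L-2}\Bigr).\label{eq:lower}
\end{equation}
Consequently, for each $\delta_0\in(0,1/2)$ and all sufficiently large $q$, we have $\eta_{f_q}<\eKL$ for all $\lambda\in[q^{-\delta_0},1)$.
\end{theorem}
\begin{proof}
The generator is constructed in Appendix~\ref{app:gain}.
\end{proof}

In the broadcast model, the root has law $\pi$ and each vertex sends its label to its $d$ children through independent copies of $W_\lambda$. \emph{Non-reconstruction} means that the posterior of the root, given the labels at depth $n$, tends to $\pi$ in probability.

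\begin{corollary}\label{cor:tree}
In the setting of Theorem~\ref{thm:gain}, non-reconstruction holds if $d\lambda^{1+\kappa}<1$. In particular, fix $d\ge2$ and $1<c<\log4$, and let
\[
d\lambda=1+c\,\frac{\log d}{\log q}.
\]
For all sufficiently large $q$, non-reconstruction holds although $d\,\eKL>1$.
\end{corollary}
\begin{proof}
The recursion is written out in Appendix~\ref{app:tree}.
\end{proof}

\begin{example}
Take $\lambda=q^{-1/4}$. As $q\to\infty$, Corollary~\ref{cor:tree} applies up to $d\lambda=\sqrt2-o(1)$, while the KL criterion fails beyond $d\lambda=4/3+o(1)$. Our bounds separate only for very large $q$. At $L=120$ they give $\eta_{f_q}<0.726\lambda$ and $\eKL>0.735\lambda$.
\end{example}

\begin{remark}\label{rem:smooth}
The second derivative of $f_q$ has two jumps, but the gain does not depend on them. For any given $(\pi,W_\lambda)$ as above with $\eta_{f_q}<\eKL$, a subadditive generator that is $C^\infty$ on $(0,\infty)$ also has $\eta_f<\eKL$ (Appendix~\ref{app:gain}). By Corollary~\ref{cor:strong}, it is not strongly subadditive.
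\end{remark}

\subsection{A Limit on the Improvement}

\begin{theorem}\label{thm:limit}
Let $f$ be subadditive and twice differentiable at $1$, with $f''(1)>0$. For every channel $W$ and full-support input $\pi$,
\[
\eKL(\pi,W)\le1260\,\eta_f(\pi,W).
\]
\end{theorem}
\begin{proof}
The two steps are carried out in Appendix~\ref{app:limit}.
\end{proof}

\begin{remark}
Subadditivity cannot be dropped. Indeed $\echi(\pi,W_\lambda)=\lambda^2$, so \eqref{eq:lower} shows that $\eKL/\echi$ is unbounded. We have not determined the best constant in Theorem~\ref{thm:limit}. The case $\lambda=q^{-1/4}$ shows that it is at least $3\sqrt2/4>1$.
\end{remark}

\textbf{AI statement:} The results and the text of this paper were produced by an AI model.

\begin{thebibliography}{99}
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem{AG} H.~Abin and A.~Gohari, ``On the subadditivity of mutual f-information,'' arXiv:2610.21231, 2026.
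\bibitem{FK} M.~Formentin and C.~K\"ulske, ``A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton--Watson trees,'' arXiv:0903.2962, 2009.
\bibitem{GP} Y.~Gu and Y.~Polyanskiy, ``Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems,'' arXiv:2005.05444, 2020.
\bibitem{AhG} R.~Ahlswede and P.~G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, 1976.
\bibitem{CRS} M.-D.~Choi, M.~B.~Ruskai, and E.~Seneta, ``Equivalence of certain entropy contraction coefficients,'' \emph{Linear Algebra Appl.}, vol.~208/209, 1994.
\bibitem{Rag} M.~Raginsky, ``Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{MZ} A.~Makur and L.~Zheng, ``Comparison of contraction coefficients for $f$-divergences,'' \emph{Probl. Inf. Transm.}, vol.~56, 2020.
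\bibitem{AZ} H.~Abin, M.~Zinati, A.~Gohari, M.~H.~Yassaee, and M.~M.~Mojahedian, ``A class of subadditive information measures and their applications,'' arXiv:2601.15639, 2026.
\bibitem{WG} C.~Wang and A.~Gohari, ``Ribbons from independence structure: Hypercontractivity, $\Phi$-mutual information, and matrix $\Phi$-entropy,'' arXiv:2601.18516, 2026.
\bibitem{AGKN} V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair, ``On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover,'' arXiv:1304.6133, 2013.
\bibitem{Rot} O.~S.~Rothaus, ``Diffusion on compact Riemannian manifolds and logarithmic Sobolev inequalities,'' \emph{J. Funct. Anal.}, vol.~42, 1981.
\bibitem{CCGP} P.~Caputo, Z.~Chen, Y.~Gu, and Y.~Polyanskiy, ``Entropy contractions in Markov chains: Half-step, full-step and continuous-time,'' arXiv preprint, 2024.
\bibitem{Mos} E.~Mossel, ``Reconstruction on trees: Beating the second eigenvalue,'' \emph{Ann. Appl. Probab.}, vol.~11, 2001.
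\bibitem{MP} E.~Mossel and Y.~Peres, ``Information flow on trees,'' \emph{Ann. Appl. Probab.}, vol.~13, 2003.
\end{thebibliography}

\appendix

\subsection{Proof of Theorem~\ref{thm:concave}}\label{app:concave}

Fix a channel $W$ with positive entries and a number $\eta>0$. Call an ordered pair $(\pi,\nu)$ of distinct full-support inputs \emph{extremal} if
\[
\Xi(\mu)\triangleq\eta D(\mu\|\pi)-D(\mu W\|\pi W)
\]
is non-negative for all inputs $\mu$ and vanishes at $\mu=\nu$.

\begin{lemma}\label{lem:extremal}
Let $(\pi,\nu)$ be extremal, and let $f$ be as in Theorem~\ref{thm:concave}. Then
\[
D_f(\nu W\|\pi W)\ge\eta D_f(\nu\|\pi),
\]
with strict inequality if $g$ is strictly concave.
\end{lemma}

\begin{proof}
\emph{Step 1: Stationarity.} Since $\nu$ is an interior minimizer of $\Xi$, the quantity $\eta\log a-\E[\log b\mid X]$ is constant. Multiplying by $a$ and averaging shows that the constant is $\Xi(\nu)=0$. Thus
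\begin{equation}
\E[\log b\mid X]=\eta\log a.\label{eq:EL}
\end{equation}
It follows that $\Xi(\mu)=\eta D(\mu\|\nu)-D(\mu W\|\nu W)$ for all $\mu$. As $\Xi(\pi)=0$, the pair $(\nu,\pi)$ is also extremal.

\emph{Step 2: A kernel.} Define the linear functional
\[
\Lambda(F)\triangleq\E F(b)-\eta\,\E F(a)-(1-\eta)F(1).
\]
It vanishes on $1$, $x$ and $x\log x$. By \eqref{eq:EL}, it also vanishes on $\log x$. Let $0<a_-<1<a_+$ be the smallest and largest values of $a$. The values of $b$ lie in $(a_-,a_+)$. Hence
\[
\sigma(t)\triangleq t^{-2}\Lambda\bigl(x\mapsto(x-t)_+\bigr),\qquad t>0,
\]
is continuous and vanishes outside $(a_-,a_+)$. If $F$ is $C^1$ and piecewise $C^2$, Taylor's formula on $[a_-,a_+]$ gives
\[
\Lambda(F)=\int_0^\infty t^2F''(t)\,\sigma(t)\,dt.
\]
The choices $F=-\log x$ and $F=x\log x$ yield $\int\sigma=\int t\sigma=0$. Therefore
\[
S(r)\triangleq\int_0^r(r-t)\sigma(t)\,dt
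\]
is a $C^2$ function that vanishes outside $(a_-,a_+)$, and
\begin{equation}
\Lambda(F)=\int_0^\infty t^2F''(t)\,S''(t)\,dt.\label{eq:kernel}
\end{equation}
We will show that $S\le0$.

\emph{Step 3: Truncated powers.} Fix $r\in(1,a_+)$. The mean of $\min(a,r)^c$ is less than $1$ at $c=1$ and tends to infinity with $c$. Choose $c>1$ so that
\[
\phi\triangleq\min(a,r)^c
\]
has mean $1$, and put $\bar\phi=\E[\phi\mid Y]\in(0,r^c]$. Non-negativity of $\Xi$ at the input with density $\phi$, and \eqref{eq:EL}, give
\begin{align*}
\E[\bar\phi\log\bar\phi]&\le\eta\,\E[\phi\log\phi],\\
\E[\bar\phi\log b]&=\eta\,\E[\phi\log a].
\end{align*}
Consider the function
\[
F(x)\triangleq\max_{0<u\le r^c}\{cu\log x-u\log u+u-1\}.
\]
The maximum is attained at $u=\min(x,r)^c$. Hence
\begin{align*}
\E F(b)&\ge\E[c\bar\phi\log b-\bar\phi\log\bar\phi]\\
&\ge\eta\,\E[c\phi\log a-\phi\log\phi]=\eta\,\E F(a).
\end{align*}
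Explicitly,
\[
F(x)=\begin{cases}x^c-1,&x\le r,\\ r^c\bigl(1+c\log(x/r)\bigr)-1,&x\ge r.\end{cases}
\]
So $F$ is $C^1$ with $F(1)=0$, and we have shown that $\Lambda(F)\ge0$. On the other hand, \eqref{eq:kernel} and two integrations by parts give
\begin{align*}
\Lambda(F)&=c(c-1)\int_0^rt^cS''(t)\,dt-cr^c\int_r^\infty S''(t)\,dt\\
&=c^2r^cS'(r)\\
&\quad-c^2(c-1)^2\int_0^rt^{c-2}\bigl[S(r)-S(t)\bigr]dt.
\end{align*}
Suppose $S$ had a positive global maximum at $r$. Then $S'(r)=0$, and the last integral would be positive because $S$ vanishes near $0$. This contradicts $\Lambda(F)\ge0$. Thus, if $\max S>0$, every maximizer of $S$ lies in $(0,1]$.

\emph{Step 4: Exchanging $\pi$ and $\nu$.} Let $\Lambda_*,\sigma_*,S_*$ be the objects associated with the extremal pair $(\nu,\pi)$. Its densities are $1/a$ and $1/b$, so $\Lambda_*(F)=\Lambda(x\mapsto xF(1/x))$. Since $\Lambda$ vanishes on affine functions, $\sigma_*(t)=t^{-3}\sigma(1/t)$. This is the second derivative of $tS(1/t)$, which vanishes near $0$. Therefore
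\[
S_*(t)=tS(1/t).
\]
Suppose that $\max S>0$, so that also $\max S_*>0$. Let $r$ and $r_*$ be maximizers of $S$ and $S_*$. Step~3 gives $r,r_*\le1$, while
\[
\max S=rS_*(1/r)\le r\max S_*\le rr_*\max S.
\]
Hence $r=r_*=1$. Then $S'(1)=0$ and
\[
0=S_*'(1)=S(1)-S'(1)=\max S,
\]
a contradiction. This proves $S\le0$.

\emph{Step 5: Conclusion.} The distributional derivative $g''$ is a non-positive measure. By \eqref{eq:kernel},
\[
\Lambda(f)=\int gS''\,dt=\int S(t)\,g''(dt)\ge0.
\]
For $\max b<t<a_+$ we have $\sigma(t)<0$. So $S$ is not identically zero, and it is negative on some open interval. If $g$ is strictly concave, this gives $\Lambda(f)>0$.
\end{proof}

We now deduce the theorem. The function $g$ is non-negative, concave and not identically zero, so $f''(1)=g(1)>0$ and \eqref{eq:chi} applies.

First let $W$ have positive entries, and put $\eta=\eKL$. If $\eta=\echi$, then \eqref{eq:chi} is the claim. Suppose $\eta>\echi$. As $\nu\to\pi$, the ratio defining $\eKL$ has upper limit at most $\echi$. By compactness, the supremum is attained at some $\nu\ne\pi$. If $\nu$ vanished on a set of $\pi$-probability $p>0$, then
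\[
\Xi\bigl((1-s)\nu+s\pi\bigr)=\eta\,p\,s\log s+O(s)<0
\]
for small $s>0$, which is impossible. So $(\pi,\nu)$ is extremal, and Lemma~\ref{lem:extremal} gives both assertions.

For general $W$, let $W^\epsilon(y|x)=(1-\epsilon)W(y|x)+\epsilon\,\pi W(y)$. This channel has positive entries and is a degraded version of $W$. Thus, for every $\nu\ne\pi$,
\[
\eta_f(\pi,W)\ge\eta_f(\pi,W^\epsilon)\ge\frac{D(\nu W^\epsilon\|\pi W)}{D(\nu\|\pi)}.
\]
Let $\epsilon\to0$ and take the supremum over $\nu$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:strong}}\label{app:strong}

Normalize $f'(1)=0$. Let $A,B$ be independent, positive, finitely valued random variables of mean $1$. Take $X\sim\mathrm{Bernoulli}(\epsilon)$. Choose $Y$ and $Z$ so that their likelihood ratios, of $X=1$ against $X=0$, have the laws of $A$ and $B$ under $X=0$.

Fix $x>0$ and $0<c<\min(1,1/x)$. Let $V$ be an erasure with probability $c$ if $X=0$ and with probability $cx$ if $X=1$. Otherwise let $V=X$.

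The outcomes with $V=X$ contribute equally to the four terms in strong subadditivity. With $m=1-\epsilon+\epsilon xAB$, the erasure contributes to $\If(X;YZV)$ the amount
\begin{multline*}
c\,\E\bigl[\epsilon\,mf(xAB/m)+(1-\epsilon)\,mf(1/m)\bigr]\\
=c\,\epsilon\,\E f(xAB)+o(\epsilon).
\end{multline*}
The other three terms are obtained by replacing $A$, $B$ or both by $1$. Dividing by $c\epsilon$ and letting $\epsilon\to0$ gives
\[
\E f(xAB)-\E f(xA)\le\E f(xB)-f(x).
\]
Take $B=1\pm s$ with equal probabilities, divide by $s^2/2$, and let $s\to0$. The result is $\E g(xA)\le g(x)$. As $x$ and $A$ are arbitrary, $g$ is concave.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:suff}}\label{app:suff}

The function $f$ is convex and equals $h$ on $[0,e^{z_0}]$. Define
\begin{align*}
\psi(z)&\triangleq e^{-z}\bigl(f(e^z)+e^z-1\bigr)=1+\int_0^\infty w(z-s)e^{-s}ds,\\
k(z)&\triangleq1-\psi'(z)=\psi(z)-w(z).
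\end{align*}
Since $w(z)-s\le w(z-s)\le w(z)$, we have $0\le k\le1$. For $z\le z_0$, $\psi(z)=z$ and $k(z)=0$. Moreover, $e^zk(z)$ is non-decreasing, because it is locally Lipschitz with derivative $e^z(1-w'(z))\ge0$ almost everywhere.

By continuity in the two channels, it suffices to prove \eqref{eq:sub} for full-support distributions. Put
\begin{gather*}
\alpha=\log\frac{p(Y|X)}{p(Y)},\qquad\beta=\log\frac{p(Z|X)}{p(Z)},\\
\gamma=\log\frac{p(Y,Z)}{p(Y)p(Z)}.
\end{gather*}
Under the joint law, the means of $\psi(\alpha)$, $\psi(\beta)$ and $\psi(\alpha+\beta-\gamma)$ are $\If(X;Y)$, $\If(X;Z)$ and $\If(X;YZ)$. Also,
\[
\E[e^{\gamma-\beta}\mid X,Y]=\E[e^{\gamma-\alpha}\mid X,Z]=\E e^{-\gamma}=1.
\]
Hence $\If(X;Y)+\If(X;Z)-\If(X;YZ)=\E T$, where
\begin{align*}
T&\triangleq\psi(\alpha)+\psi(\beta)-\psi(\alpha+\beta-\gamma)+e^{-\gamma}-1\\
&\quad+k(\alpha)(e^{\gamma-\beta}-1)+k(\beta)(e^{\gamma-\alpha}-1).
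\end{align*}
We show that $T\ge0$ for all real $\alpha,\beta,\gamma$.

If $\beta\le z_0$, then
\[
T=\gamma+e^{-\gamma}-1+\int_0^{\beta-\gamma}\bigl[k(\alpha+s)-e^{-s}k(\alpha)\bigr]ds.
\]
The integrand is non-negative for $s>0$ and non-positive for $s<0$, so $T\ge0$. The case $\alpha\le z_0$ is symmetric.

Now let $\alpha,\beta>z_0$. Since $0\le\psi'\le1$,
\begin{align*}
\psi(\alpha+\beta-\gamma)&\le\psi(\alpha+\beta)+\max(-\gamma,0)\\
&\le w(\alpha+\beta)+1+e^{-\gamma}.
\end{align*}
Using $\psi-k=w$ and then \eqref{eq:w}, we obtain
\[
T\ge w(\alpha)+w(\beta)-w(\alpha+\beta)-2\ge0.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:gain} and Remark~\ref{rem:smooth}}\label{app:gain}

\emph{The generator.} Let $z_0=L/6\ge3$. Then $\kappa>0$, $e^{\kappa L/2}=2-2/z_0$, and $\kappa z_0<(\log4)/6<1/4$. Define
\[
w(z)=\begin{cases}z,&z\le z_0,\\ z_0\,e^{\kappa(\min(z,L)-z_0)},&z\ge z_0,\end{cases}
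\]
and let $f(x)=f_q(x)=\int_1^xw(\log t)\,dt$. We have $w\le4z_0$, so $0<w'=\kappa w<1$ on $(z_0,L)$. Thus $w$ is non-decreasing and $1$-Lipschitz. For $\alpha,\beta\ge z_0$,
\[
2\min(\alpha+\beta,L)\le L+\min(\alpha,L)+\min(\beta,L).
\]
It follows that
\begin{align}
w(\alpha+\beta)&\le e^{\kappa L/2}\sqrt{w(\alpha)w(\beta)}\nonumber\\
&\le(1-1/z_0)\bigl(w(\alpha)+w(\beta)\bigr)\nonumber\\
&\le w(\alpha)+w(\beta)-2.\label{eq:chain}
\end{align}
By Theorem~\ref{thm:suff}, $f$ is subadditive.

\emph{Proof of \eqref{eq:upper}.} We claim that
\[
\Phi(x)\triangleq(x-1)f'(x)-(1+\kappa)f(x)\ge0\quad\text{on }(0,q].
\]
Put $x_0=e^{z_0}$. On $(0,x_0]$ we have $\Phi(x)=x-1-\log x-\kappa h(x)$. Since $h(x_0)\le x_0z_0$ and $z_0\ge3$,
\[
\Phi(x_0)\ge\tfrac34e^{z_0}-1-z_0\ge3z_0.
\]
On the same interval, $\Phi''(x)=(1-\kappa x)/x^2$ and $\Phi(1)=\Phi'(1)=0$. So $\Phi$ is convex and non-negative up to $\min(1/\kappa,x_0)$. On any remaining part of $(0,x_0]$, it is concave with non-negative endpoint values.

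On $(x_0,q)$ we have $xf''=\kappa f'$, and hence $\Phi'=-f''$. There,
\[
\Phi(x)\ge\Phi(x_0)-\bigl(w(L)-z_0\bigr)\ge0,
\]
which proves the claim.

For $x\in[0,q]$, the function $s\mapsto s^{-1-\kappa}f(1+s(x-1))$ has derivative $s^{-2-\kappa}\Phi(1+s(x-1))\ge0$ on $(0,1)$. Therefore
\[
f\bigl(1+\lambda(x-1)\bigr)\le\lambda^{1+\kappa}f(x).
\]
Every input has density $\nu/\pi\le q$, and the density of $\nu W_\lambda$ relative to $\pi W_\lambda=\pi$ is $1+\lambda(\nu/\pi-1)$. Averaging under $\pi$ gives \eqref{eq:upper}.

\emph{Proof of \eqref{eq:lower}.} Let $\nu_t$ be the mixture of $\pi$, with weight $1-t$, and a point mass at a letter of probability $1/q$, with weight $t$. Then $\nu_tW_\lambda=\nu_{\lambda t}$ and $D(\nu_t\|\pi)=(1-1/q)\,tR(t)$, where
\[
R(t)=\frac{h(1+y)}{y}+\frac{h(1-t)}{t},\qquad y=t(q-1).
\]
Direct calculation gives
\begin{gather*}
tR'(t)=-\frac{\log(1-t)}{t}-\frac{\log(1+y)}{y}\le\frac1{1-t},\\
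R(t)\ge\log(1+y)-1\ge\log(tq)-1.
\end{gather*}
Integrating the first bound from $\lambda t$ to $t$ yields
\[
\eKL\ge\lambda\frac{R(\lambda t)}{R(t)}\ge\lambda\Bigl(1-\frac{\log(1/\lambda)}{(1-t)R(t)}\Bigr).
\]
At $t=1/L$ we have $(1-t)R(t)\ge L-\log L-2$, which proves \eqref{eq:lower}.

\emph{Comparison.} Write $\lambda=q^{-\delta}$. The two bounds give
\[
\frac{\eta_f-\eKL}{\lambda}\le e^{-\kappa L\delta}-1+\frac{\delta L}{L-\log L-2}.
\]
The right side is convex in $\delta$ and vanishes at $0$. At $\delta=\delta_0$, it tends to $4^{-\delta_0}-1+\delta_0<0$ as $q\to\infty$. For large $q$, it is therefore negative on all of $(0,\delta_0]$.

\emph{Smoothing.} In \eqref{eq:chain}, the first inequality is strict at $\alpha=\beta=z_0$ and the last is strict elsewhere. Since $w$ is constant beyond $L$, compactness shows that \eqref{eq:w} holds with uniform slack. Convolve $w$ with a smooth even probability density supported in $[-\epsilon,\epsilon]$. For small $\epsilon$, the result satisfies the hypotheses of Theorem~\ref{thm:suff} with $z_0-\epsilon$ in place of $z_0$. Its generator agrees with $f$ on $[0,2]$, and its ratio to $f$ tends to $1$ uniformly on $[2,q]$ as $\epsilon\to0$. Its contraction coefficient therefore tends to $\eta_f$.\hfill$\square$

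\subsection{Proof of Corollary~\ref{cor:tree}}\label{app:tree}

We use the recursion of \cite{FK,GP} with $f=f_q$. Let $I_n$ be the $f$-information between the root and the labels at depth $n$. It is the expected $f$-divergence of the root's posterior from $\pi$, and $I_0<\infty$.

The $d$ subtrees of the root are independent given its label. If the observed labels in one subtree give the posterior $\nu$ for the top vertex of that subtree, then by reversibility they give $\nu W_\lambda$ for the root. Subadditivity and \eqref{eq:upper} imply
\[
I_{n+1}\le d\lambda^{1+\kappa}I_n.
\]
Hence $I_n\to0$ when $d\lambda^{1+\kappa}<1$. Non-reconstruction follows, because $D_f(\cdot\|\pi)$ is continuous on the simplex and vanishes only at $\pi$.

For the stated value of $\lambda$, we have $\log(1/\lambda)\to\log d$ and $\kappa L\to\log4$. Thus, for large $q$,
\begin{align*}
d\lambda^{1+\kappa}&=1+\bigl(c-\log4+o(1)\bigr)\frac{\log d}{L}<1,\\
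d\,\eKL&\ge1+\bigl(c-1+o(1)\bigr)\frac{\log d}{L}>1.\tag*{$\square$}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Normalize $f'(1)=0$, so that $f(x)>0$ for $x\ne1$. Let $P,Q$ have full support. Take $X\sim\mathrm{Bernoulli}(\epsilon)$, and let $Y_1,\dots,Y_n$ be i.i.d.\ with law $Q$ if $X=1$ and with law $P$ if $X=0$. As in Appendix~\ref{app:strong}, $\If(X;Y^n)=\epsilon D_f(Q^n\|P^n)+o(\epsilon)$. Subadditivity therefore gives
\begin{equation}
D_f(Q^n\|P^n)\le nD_f(Q\|P).\label{eq:product}
\end{equation}
We use three elementary facts:
\begin{enumerate}
\item[(i)] $h(1+u)/u^2$ decreases on $[-1,\infty)$, with value $1$ at $u=-1$ and limit $1/2$ at $u=0$.
\item[(ii)] $x\log^2x\le\bigl(2+\max(\log x,0)\bigr)h(x)$ for $x>0$.
\item[(iii)] $(x-1)\log x\le2h(x)$ for $x\ge1$.
\end{enumerate}
Fact (i) follows from $h(1+u)=u^2\int_0^1\frac{1-s}{1+su}\,ds$. For $x\ge1$, both (ii) and (iii) reduce to $(x+1)\log x\ge2(x-1)$. For $x\le1$, (ii) holds because $2h(x)-x\log^2x$ has derivative $-\log^2x$ and vanishes at $1$.

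\emph{Step 1: Bounded densities.} Suppose that $1/2\le a\le e^\ell$ with $\ell\ge2$, and let $\tau=\E(a-1)_+$. We claim that
\begin{equation}
K\triangleq D(\nu W\|\pi W)\le26\,\eta_f\,\tau\ell.\label{eq:bounded}
\end{equation}
We may assume $K>0$. Put
\[
N=\frac{f(e^\ell)}{e^\ell-1}+2f(1/2)>0.
\]
Convexity of $f$ gives $D_f(\nu\|\pi)\le\tau N$.

Let $Q=\nu W$ and $P=\pi W$. Under $Q$, the variable $\log b$ has mean $K\le\ell$. By (ii), its variance is at most $2\ell K$. Take $n=\lceil12\ell/K\rceil\le13\ell/K$, and let $\mathcal{A}$ be the event that $Q^n/P^n\ge e^\ell$. Chebyshev's inequality gives
\[
Q^n(\mathcal{A}^c)\le\frac{2\ell nK}{(nK-\ell)^2}\le\frac{24}{121}<\frac14.
\]
Also $Q^n(\mathcal{A})/P^n(\mathcal{A})\ge e^\ell$, so $P^n(\mathcal{A})\le e^{-2}$ and $Q^n(\mathcal{A}^c)/P^n(\mathcal{A}^c)\le1/2$. Data processing and convexity of $f$ now yield
\[
D_f(Q^n\|P^n)\ge\bigl(Q^n(\mathcal{A})-P^n(\mathcal{A})\bigr)N\ge N/2.
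\]
Together with \eqref{eq:product}, this gives $N/2\le n\,\eta_f\,\tau N$, which implies \eqref{eq:bounded}.

\emph{Step 2: Arbitrary densities.} For a mean-zero function $u\ge-1$ of $X$, define the convex functional
\[
J(u)=\E\,h\bigl(1+\E[u\mid Y]\bigr).
\]
Let $\nu$ be any input. Put $s=(a-1)\mathbf{1}\{a>e\}$ and $M=\E s\le1$. Write $a-1=u_0+u_1$, where
\[
u_0=(a-1)\mathbf{1}\{a\le e\}+M,\qquad u_1=s-M.
\]
By (i), $h(1+u)\le32\,h(1+u/4)$ for all $u\ge-1$. Hence
\begin{equation}
D(\nu W\|\pi W)=J(a-1)\le16J(u_0/2)+16J(u_1/2).\label{eq:split}
\end{equation}
Fact (i) also gives $h(1+u)\le u^2$, and $(x-1)^2\le3h(x)$ for $x\le e$. With \eqref{eq:chi}, this shows
\begin{equation}
J(u_0/2)\le\tfrac14\echi\,\E u_0^2\le\tfrac34\,\eta_fD(\nu\|\pi).\label{eq:bulk}
\end{equation}

If $M=0$, then $J(u_1/2)=0$. Otherwise, for $j\ge1$ let
\[
s_j=s\,\mathbf{1}\{e^j<a\le e^{j+1}\},\qquad\theta_j=\E s_j/M,
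\]
and discard the indices with $\theta_j=0$. Then $1+u_1/2=\sum_j\theta_ja_j$, where
\[
a_j=1+\tfrac12\bigl(s_j/\theta_j-M\bigr).
\]
Each $a_j$ is a density with $1/2\le a_j\le e^{j+1}/\theta_j$ and $\E(a_j-1)_+\le M/2$. Since $\sum_{j\ge1}e^{-j}<1$, Gibbs' inequality gives $\sum_j\theta_j\log(1/\theta_j)\le\sum_jj\theta_j$. By convexity, \eqref{eq:bounded} and (iii),
\begin{align*}
J(u_1/2)&\le13\,\eta_fM\sum_j\theta_j\Bigl(j+1+\log\frac1{\theta_j}\Bigr)\\
&\le39\,\eta_f\sum_jj\,\E s_j\\
&\le39\,\eta_f\,\E\bigl[(a-1)\log a\;\mathbf{1}\{a>e\}\bigr]\\
&\le78\,\eta_fD(\nu\|\pi).
\end{align*}
Substituting this and \eqref{eq:bulk} into \eqref{eq:split} gives $D(\nu W\|\pi W)\le1260\,\eta_fD(\nu\|\pi)$.\hfill$\square$

\end{document}
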